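# Transparency, Expertise and Robust Fairness in Human-AI Collaboration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Humans are kept in high-stakes decisions because they know things that algorithms do not. Yet discretion that lets a human use private information can also be used selectively, and existing guarantees of compliance-robust fairness assume that she has no such information. We determine how accurate a human-AI protocol of any form can be when outcomes are unobserved and equality of opportunity must hold, within a given slack, however the human behaves. For every finite information structure and every slack, the optimal error on a large batch of cases is the value of an explicit linear program. We then show that transparency, expertise and robust fairness are incompatible. If the human sees everything the algorithm sees, her private information improves accuracy by at most a constant times the slack, and not at all under exact parity. However, one weak signal that is hidden from her, and conditionally independent of what she knows, removes the conflict. We give a protocol that uses no model of the human and has *exactly* equal true positive rates under every behavior and at every batch size. With $n$ cases and a signal of strength $\kappa$, it approaches the best fair rule combining her ratings with the algorithm's data at rate $1/(\kappa\sqrt n)$, up to logarithms, and this rate is optimal.

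## 1. Introduction

Judges, physicians and loan officers increasingly decide with the help of algorithms. The usual argument for keeping them involved is that they observe things that never enter the data. The usual worry is that they use their discretion unevenly across groups, as studies of bail and sentencing have documented (Albright 2019, Stevenson and Doleac 2024).

Ge, Bastani and Bastani (2023) proposed a demanding response: the fairness guarantee should hold for every pattern of human compliance. They characterized the recommendations with this property. In their model, however, the human's policy and her compliance depend only on features that the algorithm also observes. This leaves open the question that motivates collaboration. *Can we benefit from a human's private information while guaranteeing fairness however she uses it?*

The obstacle is that equality of opportunity depends on which people are approved, and not only on how many. A human can apply her expertise to one group and choose at random in the other, leaving all approval rates unchanged. The outcomes that would expose her arrive years later, if at all.

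We answer the question for all protocols, including advice, quotas, override budgets and multi-round conversation. Fairness must hold under every human behavior, while accuracy is measured when the human cooperates. We obtain three main results.

First, we characterize the best achievable accuracy by a linear program (Theorem 1). Approximate and exact parity lead to different programs, and their values can be far apart.

Second, we prove an impossibility for transparent algorithms (Theorem 2). If the human can see the algorithm's inputs, no exactly fair protocol beats the best fair algorithm working alone, even if she knows every outcome. More generally, if she sees group membership, the only part of her knowledge that remains usable as the slack vanishes is her forecast of what the algorithm sees.

Third, we show that a little secrecy suffices (Theorems 3 and 4). Given one hidden, conditionally independent signal, a single protocol is exactly fair for every human and nearly as accurate as the best fair use of her ratings. Exactness comes from a construction in which pairs of cases cancel each other's effect on the disparity.

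The impossibility results apply whoever has the last word. In our constructions, the human gives her input first and the protocol decides.

### 1.1. Related Literature

The closest work is Ge et al. (2023), whose robustness requirement we adopt and whose model is a special case of ours. Morgan and Pass (2019), Gillis et al. (2021) and Donahue et al. (2022) show how unfairness arises under particular models of the human. McLaughlin and Spiess (2024) design recommendations for privately informed humans, with accuracy as the goal. Zhou (2023) imposes fairness under a stable, estimated compliance pattern. Noorani et al. (2026) allow arbitrary human behavior but rely on outcome feedback. Byun and Wilder (2026) and Alonso et al. (2026) study complementarity when the AI's quality is uncertain, and the latter find that it vanishes if arbitrary correlation is allowed. None of these papers determines what all protocols can achieve under a fairness guarantee for all behaviors.

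Our methods draw on work on untrusted reports. Testing the empirical distribution of many reports is the linking idea of Jackson and Sonnenschein (2007). Undetectable deviations are central in Rahman (2012), Renault et al. (2013) and Lin and Liu (2024). Checking reports against correlated information goes back to Crémer and McLean (1988) and to peer prediction (Miller et al. 2005). It is known that a receiver can reliably recover from an untrusted sender exactly the minimal sufficient statistic for the receiver's own data (Narayanan et al. 2023, Anilkumar et al. 2025). Our protocol for positive slack uses the same test, and the upper bound in Corollary 2 rests on that fact. Fairness, however, is one scalar constraint and does not require recovering anything. Theorem 2 shows that it nevertheless imposes the same limit. Such tests also leave a residual error, so they do not give exact parity.

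Finally, we borrow the term "bridge" from proximal causal inference (see Miao et al. 2018). We also use the unbiased label correction of Natarajan et al. (2013); Wang et al. (2021) use corrections of this kind to enforce fairness approximately under label noise.

## 2. Problem Formulation

*Cases.* There are $n\ge2$ independent cases $(X_i,Z_i,Y_i)$ with a known common law $\mathbb P$. The algorithm observes $X\in\mathcal X$ and the human observes $Z\in\mathcal Z$. Both sets are finite, every $z$ has positive probability, and the two observations may overlap arbitrarily. The protected attribute $A\in\{0,1\}$ is a function of $X$. The algorithm is not told the outcome $Y\in\{0,1\}$. Let $p_a=\mathbb P(A=a,Y=1)>0$, $\underline p=\min_a p_a$ and $\overline p=\max_a p_a$. Logarithms are natural.

*Protocols.* The two parties exchange finitely many messages from finite alphabets, and this produces decisions $D_1,\dots,D_n\in\{0,1\}$. A *plan* specifies the human's reply to everything she might be told. Any such interaction therefore has the following form.

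**Definition 1.** A *protocol* is a finite set $\mathcal M$ of plans together with probabilities $\pi_i(x^n,m)$ that $D_i=1$ when the algorithm sees $x^n$ and the human follows plan $m$. A *behavior* is a randomized map $\sigma$ from $\mathcal Z^n$ to $\mathcal M$.

*Fairness.* We use equality of opportunity (Hardt et al. 2016). Let $s(1)=1/p_1$, $s(0)=-1/p_0$ and $w=s(A)Y$, so that $\mathbb Ew=0$ and $\mathbb E|w|=2$. The true positive rate of group $a$ is $\tau_a=\frac1n\sum_i\mathbb P(D_i=1\mid A_i=a,Y_i=1)$. The *gap* is
$$\tau_1-\tau_0=\frac1n\sum_i\mathbb E[w_iD_i].$$

**Definition 2.** A protocol is *$\alpha$-robust* if $|\tau_1-\tau_0|\le\alpha$ under every behavior.

To recover Ge et al. (2023), take $Z=X$ and let a plan be the set of cases on which the human follows the advice $\pi_A$ instead of her own policy $\pi_H$. The advice is compliance-robustly fair exactly when this protocol is $\alpha$-robust with $\alpha$ equal to the absolute gap of $\pi_H$. Any human input that can be trusted may be included in $X$.

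*Performance.* The loss is $\frac1n\sum_i\mathbb P(D_i\ne Y_i)$. Our object of study is
$$V_n(\alpha)=\inf\{\text{loss of an $\alpha$-robust protocol under its best behavior}\}.$$
For comparison, a *rule* $d$ approves a single case with a probability that depends on some specified variables. Its gap is $g(d)=\mathbb E[wd]$ and its loss is $L(d)=\mathbb E[Y(1-d)+(1-Y)d]$. Let $L_\alpha(\cdot)$ be the least loss of a rule of the listed variables with $|g(d)|\le\alpha$. Thus $L_\alpha(X)$ is achieved by the algorithm alone, and $L_\alpha(X,Z)$ would be achieved with a fully trusted human.

## 3. Characterization of Robustly Fair Protocols

Two notions govern the answer. The first describes misreports that the algorithm cannot notice.

**Definition 3.** A *disguise* is a stochastic matrix $W(z'\mid z)$ with $\sum_z\mathbb P(x,z)W(z'\mid z)=\mathbb P(x,z')$ for all $x,z'$. For a rule $d$, let $d^W(x,z)=\sum_{z'}W(z'\mid z)d(x,z')$.

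The second describes changes to a rule whose effect on the gap the algorithm can estimate without bias, whatever the human has seen.

**Definition 4.** A function $e:\mathcal X\to\mathbb R$ is *auditable* if some *bridge* $\psi:\mathcal X\to\mathbb R$ satisfies $\mathbb E[w\,e(X)\mid Z]=\mathbb E[\psi(X)\mid Z]$. Let $\mathcal B$ be the linear space of auditable functions.

Minimizing over $d:\mathcal X\times\mathcal Z\to[0,1]$ and $b:\mathcal X\to[0,1]$, define
$$V(\alpha)=\min\{L(d): |g(d^W)|\le\alpha\text{ for every disguise }W\}\qquad(\alpha>0),\tag{1}$$
$$V(0)=\min\{L(d): g(d)=g(b)=0,\ \ d(\cdot,z)-b\in\mathcal B\text{ for every }z\}.\tag{2}$$
Both are linear programs of size polynomial in $|\mathcal X||\mathcal Z|$. For (1), dualize the optimization over $W$.

**Theorem 1.** *For every $\mathbb P$ and $\alpha\ge0$, there is a constant $C$ such that, for all $n$,*
$$V(\alpha)\le V_n(\alpha)\le V(\alpha)+C\sqrt{\log n/n}.$$
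*The upper bound is attained by a protocol in which the human sends one report per case.*

The proof is in Appendix A.1. In particular, conversation has no asymptotic advantage over a single report.

For $\alpha>0$, the protocol tests whether the reports have the right joint distribution with $X$, and the slack absorbs the testing error. For $\alpha=0$, there is no slack to absorb it. We instead write the desired decision as $b+\delta_i$, where $b$ is a fair baseline and $\delta_i$ depends on the report. We also choose an adjustment $e_i$ that moves the gap by about one unit on average. Cases $i$ and $j$ then trade: each applies its own $\delta$ in proportion to the estimated effect of the other's $e$, and subtracts its own $e$ in proportion to the estimated effect of the other's $\delta$. The two trades cancel exactly in expectation.

**Lemma 1 (Pairwise balancing).** *Condition on information $\mathcal G$ that determines a set $\mathcal I$ of at most $2N$ cases, where $N\ge1$, and under which the pairs $(X_i,Y_i)$, $i\in\mathcal I$, are independent. Let $b$ be a rule of $X$. Let $\delta_i,e_i,\psi_i,\chi_i$ be functions of $X_i$, chosen using $\mathcal G$, such that*
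$$\mathbb E[w_i\delta_i\mid\mathcal G]=\mathbb E[\psi_i\mid\mathcal G],\qquad \mathbb E[w_ie_i\mid\mathcal G]=\mathbb E[\chi_i\mid\mathcal G].\tag{3}$$
*Suppose that $b(X_i)+\delta_i\in[0,1]$, $|\psi_i|,|\chi_i|\le B$, and $|e_i|\le\beta$ with $\beta\ge1$. Let $\epsilon\ge B/\sqrt N$ and $\gamma=14\beta\epsilon\le1/2$. Put $\bar\psi=\frac1N\sum_{\mathcal I}\psi_i$, $\bar\chi=\frac1N\sum_{\mathcal I}\chi_i$, and*
$$\phi=\theta\big(\max\{|\bar\psi|,|\bar\chi-1|\}/\epsilon\big),\qquad\theta(t)=\min\{1,(2-t)_+\}.$$
*Define $\phi_{ij}$ in the same way, with terms $i$ and $j$ omitted from both sums. Set*
$$\Delta_i=\frac1N\sum_{j\in\mathcal I\setminus\{i\}}\phi_{ij}(\delta_i\chi_j-e_i\psi_j),\qquad \pi_i=\gamma+(1-2\gamma)\big(b(X_i)+\Delta_i\big).$$
*Then $\sum_{i\in\mathcal I}\mathbb E[w_i\Delta_i\mid\mathcal G]=0$. Moreover, we always have $\pi_i\in[0,1]$ and $|\pi_i-b(X_i)-\phi\delta_i|\le2\gamma$.*

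The cutoff $\phi$ acts as an audit. It follows the human when her reports look fair and reverts to $b$ when they do not. Because $\phi_{ij}$ ignores the data of the two cases it weights, the audit itself introduces no bias.

## 4. Transparency vs. Expertise

The next result bounds the value of the human's information by the slack and by how much the algorithm can check. Write $I(\cdot\,;\cdot\mid\cdot)$ for conditional mutual information.

**Theorem 2.** *Let $F$ be any function of $Z$ that determines $A$. For all $n$ and $\alpha\ge0$,*
$$V_n(\alpha)\ \ge\ L_\alpha(X,F)-4\overline p\,\alpha-4\sqrt{n\,I(X;Z\mid F)}.$$

The proof is in Appendix A.2. The idea is that the human can replace her information about either group by a convincing fake. Parity then caps her informed performance on each group by her uninformed performance on the other.

Call the algorithm *transparent* if $X$ is a function of $Z$. Taking $F=X$ gives the following.

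**Corollary 1.** *If the algorithm is transparent, then $V_n(\alpha)\ge L_\alpha(X)-4\overline p\,\alpha$. In particular, $V_n(0)=L_0(X)$ for every $n$.*

The constant $4$ cannot be improved (Appendix A.2). The mere possibility of access is enough for this bound. If the guarantee must cover a human who might have seen $X$, apply the corollary with $(Z,X)$ in place of $Z$.

For a general algorithm, let $S=\mathbb P(X=\cdot\mid Z)$ be the human's forecast of the algorithm's data.

**Corollary 2.** *If the human observes $A$, then for every $\alpha>0$,*
$$L_\alpha(X,S)-4\overline p\,\alpha\le V(\alpha)\le L_\alpha(X,S).$$
*Hence $\lim_{\alpha\downarrow0}V(\alpha)=L_0(X,S)$.*

Hidden data can therefore matter even when they have no predictive value.

**Example 1.** Let $A$ be a fair bit, and let $H$ be independent and uniform on $\{1,2,3\}$. Let $Y=\mathbf 1\{H=2\}$ and $R\sim\text{Bernoulli}(H/4)$. Take $X=(A,R)$ and $Z=(A,H)$. Then $X$ is independent of $Y$, so the algorithm alone has loss $1/3$.

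The forecast $S$ determines $H$, so $V(\alpha)=0$ for every $\alpha>0$. Showing $R$ to the human raises the optimal loss to at least $1/3-2\alpha/3$. Finally, $V(0)=1/3$ even when $R$ is hidden (Appendix A.2), so programs (1) and (2) really differ.

*Other criteria.* Appendix A.4 extends Theorem 1 to any finite family of linear criteria, including equalized odds with many groups. It also shows that the barrier applies to false positive parity, accuracy parity and predictive parity. Demographic parity, which ignores outcomes, escapes it.

## 5. Exact Fairness without a Model of the Human

Theorem 1 uses the joint law of $(X,Z,Y)$. We now drop this requirement and assume only that part of the algorithm's data is hidden. Here $Z$ may take values in any space, and it may even include $Y$.

**Assumption 1.** We have $X=(U,R)$, where $U\in\mathcal U$ determines $A$, all $\mathbb P(u,y)$ are positive, and $R$ is independent of $Z$ given $(U,Y)$. Let $Q_{u,y}$ be the law of $R$ given $U=u$ and $Y=y$. For every $u$, the total variation distance $\kappa_u$ between $Q_{u,1}$ and $Q_{u,0}$ is at least $\kappa>0$.

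For example, $R$ could be a noisy test result that is withheld until the human has given her assessment.

The human gives each case a rating $T_i$ from a finite scale $\mathcal T$. Let
$$K=|\mathcal U||\mathcal T|,\qquad \eta=\frac{4(\sqrt K+\sqrt{\log n})}{\underline p\,\kappa\sqrt n}.$$
Choose sets $E_u$ with $Q_{u,1}(E_u)-Q_{u,0}(E_u)=\kappa_u$, and put
$$\hat Y=\frac{\mathbf 1\{R\in E_U\}-Q_{U,0}(E_U)}{\kappa_U}.$$
Then $\mathbb E[\hat Y\mid U,Y,Z]=Y$ and $|\hat Y|\le1/\kappa$.

For a function $d(u,r,t)$, let $d_y(u,t)=\sum_rQ_{u,y}(r)d(u,r,t)$. Write $a(u)$ for the group of $u$. For any real array $v(u,t,y)$, define
$$g_v(d)=\sum_{u,t}v(u,t,1)\,s(a(u))\,d_1(u,t),$$
$$L_v(d)=\sum_{u,t}\big[v(u,t,1)(1-d_1(u,t))+v(u,t,0)\,d_0(u,t)\big].$$

> **Algorithm 1.** Let $b$ attain $L_0(X)$. If $\eta>1/140$, use $b$ on every case. Otherwise:
>
> 1. Collect the ratings without revealing any $R_i$. Assign each case to fold $\mathcal I_1$ or $\mathcal I_2$ by a fair coin.
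> 2. For $f=1,2$, let $\hat q^f(u,t,1)=\frac2n\sum_{i\in\mathcal I_f}\mathbf 1\{U_i=u,T_i=t\}\hat Y_i$. Define $\hat q^f(u,t,0)$ likewise, using $1-\hat Y_i$.
> 3. Let the rule $d^f$ minimize $L_{\hat q^{3-f}}(d)$ subject to $|g_{\hat q^{3-f}}(d)|\le2\eta$. This linear program is feasible, since $d=0$ qualifies.
> 4. Apply Lemma 1 to fold $f$ with $N=n/2$, $\epsilon=5\eta$, $\beta=1$, and
> $$\delta_i=d^f(X_i,T_i)-b(X_i),\qquad \psi_i=s(A_i)\hat Y_i\big(d^f_1(U_i,T_i)-b_1(U_i)\big),$$
> $$e_i=A_i,\qquad\chi_i=s(A_i)\hat Y_iA_i.$$
> 5. Draw the decisions independently with the resulting probabilities.

**Theorem 3.** *Under Assumption 1, Algorithm 1 uses only the law of $(X,Y)$ and has the following properties, with $C$ an absolute constant.*

1. *Under every behavior, $\tau_1=\tau_0$ exactly. The realized gap satisfies $\mathbb E\big|\frac1n\sum_iw_iD_i\big|\le C\eta$.*
2. *Under every behavior, the loss is at most $L_0(X)+C\eta$.*
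3. *If $T_i=t(Z_i)$ for any function $t$, the loss is at most $L_0(X,t(Z))+C\eta$.*

The proof is in Appendix A.3. No human can create a disparity in true positive rates or do more than vanishing damage to accuracy. Whatever information her ratings carry is used nearly optimally, even if they are biased. In the advice model of Ge et al. (2023), an already fair human cannot be helped at all. Here she can submit her unaided decisions as ratings, and the protocol approaches the best fair rule that combines them with $X$.

The dependence on $n$ and $\kappa$ is optimal up to logarithms, even for protocols that know the human's information structure.

**Theorem 4.** *Let $A$ and $Y$ be independent fair bits. Let $R$ be $Y$ flipped independently with probability $(1-\kappa)/2$, where $\kappa\le1/2$. Take $X=(A,R)$ and $Z=(A,Y)$, so that $L_0(X,Z)=0$. There is an absolute constant $c>0$ such that, whenever $n\kappa^2\ge3$,*
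$$\max\{\alpha,V_n(\alpha)\}\ge\frac{c}{\sqrt{n\kappa^2\log(n\kappa^2)}}.$$

*A final veto.* Suppose the human may discard the whole output and revert to a fixed unaided policy with absolute gap $\alpha_H$. That policy's realized gap has expected absolute value at most $\alpha_H+\eta$. By part 1 of Theorem 3, the absolute gap is then at most $\alpha_H+(C+1)\eta$, however she uses the veto.

*Imperfect secrecy.* If the law of $R$ given $(U,Y,Z)$ is only within total variation $\xi$ of $Q_{U,Y}$, Algorithm 1 is still $8\xi/(\underline p\kappa)^2$-robust (Appendix A.3).

## 6. Conclusion

Whether human expertise is compatible with robust fairness depends on what the algorithm can check. A transparent algorithm can check nothing about her private information, and no interface design repairs this. A weak hidden signal suffices for exact fairness and nearly optimal accuracy. It need stay hidden only until she has given her assessment, so disclosure afterward costs nothing.

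These results have limits. Our constructions decide cases in batches, give the protocol the last word on each case, and use the protected attribute. They assume a known law and, in Section 5, conditional independence. We have not optimized the dependence on $K$ or $\underline p$, and we have not evaluated the protocols empirically.

## Appendix A. Theoretical Results

### A.1. Proofs for Section 3

**Proof of Lemma 1.** Let $\mu_i$ and $\nu_i$ be the common values in the first and second identities of (3). Given $\mathcal G$, case $i$, case $j$ and $\phi_{ij}$ are independent. Hence
$$\sum_i\mathbb E[w_i\Delta_i\mid\mathcal G]=\frac1N\sum_{i\ne j}\mathbb E[\phi_{ij}\mid\mathcal G]\,(\mu_i\nu_j-\nu_i\mu_j).\tag{4}$$
The first factor is symmetric in $i,j$ and the second is antisymmetric, so the sum is zero.

Next, $|\phi_{ij}-\phi|\le2B/(N\epsilon)$ and $|\delta_i\chi_j-e_i\psi_j|\le2\beta B$. Replacing each $\phi_{ij}$ by $\phi$ therefore changes $\Delta_i$ by at most $8\beta B^2/(N\epsilon)\le8\beta\epsilon$. Adding the term $j=i$ changes it by at most $2\beta B/N\le2\beta\epsilon$. The result is $\phi(\delta_i\bar\chi-e_i\bar\psi)$. This is within $4\beta\epsilon$ of $\phi\delta_i$, because $\phi>0$ implies $|\bar\psi|,|\bar\chi-1|\le2\epsilon$. Thus $|\Delta_i-\phi\delta_i|\le\gamma$.

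Since $b(X_i)+\phi\delta_i\in[0,1]$, we obtain $\pi_i\in[2\gamma^2,1-2\gamma^2]$ and $|\pi_i-b(X_i)-\phi\delta_i|\le2\gamma$. ∎

**Proof of Theorem 1.** For the lower bounds, fix an $\alpha$-robust protocol and a behavior $\sigma$. For all $x$ and $z$, define
$$d(x,z)=\frac1n\sum_i\mathbb E\,\pi_i\big((x,X_{-i}),\sigma(z,Z_{-i})\big),$$
where $x$ and $z$ occupy position $i$. By independence of the cases, $\sigma$ has loss $L(d)$ and gap $g(d)$. It suffices to show that $d$ is feasible.

*Lower bound, $\alpha>0$.* Given a disguise $W$, let the human draw $\tilde Z_i\sim W(\cdot\mid Z_i)$ independently and play $\sigma(\tilde Z^n)$. The pairs $(X_j,\tilde Z_j)_{j\ne i}$ have the original law and are independent of case $i$. This behavior therefore has gap $g(d^W)$, so $|g(d^W)|\le\alpha$.

*Lower bound, $\alpha=0$.* Let
$$G(z^n,m)=\sum_j\mathbb E[w_j\pi_j(X^n,m)\mid Z^n=z^n].$$
Compare always playing $m'$ with playing $m$ at a single $z^n$ and $m'$ elsewhere. Both behaviors have gap zero, so $G(z^n,m)=G(z^n,m')$ for all $z^n,m,m'$.

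Fix $i,z_{-i},m,m'$ and let $f_j=\pi_j(\cdot,m)-\pi_j(\cdot,m')$. Define
$$h(x)=\mathbb E[f_i(x,X_{-i})\mid z_{-i}],\qquad \psi(x)=-\sum_{j\ne i}\mathbb E[w_jf_j(x,X_{-i})\mid z_{-i}].$$
The identity for $G$ says that $\mathbb E[wh(X)\mid Z=z_i]=\mathbb E[\psi(X)\mid Z=z_i]$ for every $z_i$. Thus $h\in\mathcal B$.

Now fix $m'$ and let $b(x)=\frac1n\sum_i\mathbb E\,\pi_i((x,X_{-i}),m')$. Then $g(b)$ is the gap of always playing $m'$, so it is zero. For each $z$, the function $d(\cdot,z)-b$ is an average of functions $h$, taken over $i$, $Z_{-i}$ and $m\sim\sigma(z,Z_{-i})$. It therefore lies in $\mathcal B$, and $(d,b)$ is feasible for (2).

For the upper bounds we may assume that $n$ is large. The human reports $\tilde Z_i\in\mathcal Z$ for each case. Let $\mathcal G$ be generated by $(Z^n,\tilde Z^n)$. Under any behavior, given $\mathcal G$, the pairs $(X_i,Y_i)$ are independent with laws $\mathbb P(\cdot\mid Z_i)$.

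*Upper bound, $\alpha>0$.* Let $d$ solve (1) and put $\epsilon=\sqrt{\log n/n}$. Test whether every empirical frequency of $(X,\tilde Z)$ is within $\epsilon$ of the corresponding probability for $(X,Z)$. If so, use $d(X_i,\tilde Z_i)$. Otherwise, use a rule attaining $L_\alpha(X)$.

Let $\hat J$ be the empirical law of $(Z,\tilde Z)$. By Hoeffding's inequality, with probability $1-O(n^{-2})$ uniformly over behaviors, both of the following hold:

- the frequency of each $z$ is within $\epsilon$ of $\mathbb P(z)$;
- the frequency of each value $(x,y,z')$ of $(X,Y,\tilde Z)$ is within $\epsilon$ of $\sum_z\hat J(z,z')\mathbb P(x,y\mid z)$.

Work on this event. If the test passes, $\hat J$ violates each constraint of
$$J\ge0,\qquad\sum_{z'}J(z,z')=\mathbb P(z),\qquad\sum_zJ(z,z')\mathbb P(x\mid z)=\mathbb P(x,z')$$
by at most $3\epsilon$. The solutions of this system are exactly the arrays $\mathbb P(z)W(z'\mid z)$ with $W$ a disguise.

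Hoffman's (1952) theorem states that the distance to the solution set of a fixed feasible linear system is at most a constant times the largest violation. So $\hat J$ is within $O(\epsilon)$ of a solution, and $\frac1n\sum_iw_i\pi_i$ is within $O(\epsilon)$ of some $g(d^W)$. If the test fails, this average is within $O(\epsilon)$ of the fallback rule's gap.

Every behavior therefore has absolute gap at most $\alpha+C_1\epsilon$ for a constant $C_1$. Multiplying all approval probabilities by $\alpha/(\alpha+C_1\epsilon)$ makes the protocol $\alpha$-robust. Truthful reports pass with probability $1-O(n^{-2})$, so their loss is at most $L(d)+O(\epsilon)$.

*Upper bound, $\alpha=0$.* Let $(d,b)$ solve (2). Put $\delta_i=d(X_i,\tilde Z_i)-b(X_i)$. Fix a bridge for each function $d(\cdot,z)-b$, and let $\psi_i$ be the one for $z=\tilde Z_i$, evaluated at $X_i$.

Suppose first that $\mathbb E[we(X)\mid Z]=0$ for every $e\in\mathcal B$. Then $\mathbb E[w_i\delta_i\mid\mathcal G]=0$, so the protocol $\pi_i=d(X_i,\tilde Z_i)$ always has gap $g(b)=0$. Its truthful loss is $L(d)$.

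Otherwise, choose $e\in\mathcal B$ and $z_0$, with $e$ scaled so that $\mathbb E[we(X)\mathbf 1\{Z=z_0\}]=1$. Let $\chi$ be a bridge for $e$, and put
$$e_i=e(X_i)\mathbf 1\{\tilde Z_i=z_0\},\qquad\chi_i=\chi(X_i)\mathbf 1\{\tilde Z_i=z_0\}.$$
Then (3) holds under every behavior, with bounds $B$ and $\beta$ that do not depend on $n$. Apply Lemma 1 to all cases with $N=n$ and $\epsilon=2B\sqrt{\log n/n}$. The gap is $\gamma\,\mathbb Ew+(1-2\gamma)g(b)=0$.

Under truthful reporting, $\bar\psi$ and $\bar\chi$ are i.i.d. averages with means $g(d)-g(b)=0$ and $1$. By Hoeffding's inequality, $\phi=1$ with probability at least $1-4n^{-2}$. The loss is thus at most $L(d)+2\gamma+4n^{-2}$. ∎

### A.2. Proofs for Section 4

**Proof of Theorem 2.** Fix an $\alpha$-robust protocol and a behavior $\sigma$. For $J\subseteq\{0,1\}$, define a behavior $\sigma^J$ as follows. If $A_i\in J$, draw $\tilde Z_i$ afresh from the law of $Z$ given $F=F_i$. Otherwise, set $\tilde Z_i=Z_i$. Then play $\sigma(\tilde Z^n)$. Write $\tau_a^J$ and $L^J$ for the resulting rates and loss, and abbreviate $\{0,1\}$ by $*$.

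Let $\zeta=\sqrt{nI(X;Z\mid F)/2}$. For $J\subseteq J'$, the Kullback–Leibler divergence of the law of $(X,\tilde Z)$ under $J$ from its law under $J'$ is
$$\sum_{f\text{ in a group of }J'\setminus J}\mathbb P(F=f)\,I(X;Z\mid F=f)\le I(X;Z\mid F).$$
By Pinsker's inequality, the laws of $(X^n,\tilde Z^n)$ are within total variation $\zeta$. So the overall approval rates differ by at most $\zeta$.

Suppose also that $J$ and $J'$ agree on whether they contain $a$. Given $A_i=a$ and $Y_i=1$, the pair $(X_i,\tilde Z_i)$ then has the same law under both, and the other cases are independent of it. Hence $|\tau_a^J-\tau_a^{J'}|\le\zeta$.

With $a'=1-a$, robustness under $\sigma^{\{a'\}}$ now gives
$$\tau_a^\varnothing\le\tau_a^{\{a'\}}+\zeta\le\tau_{a'}^{\{a'\}}+\alpha+\zeta\le\tau_{a'}^*+\alpha+2\zeta.$$
The two numbers $\alpha+\tau_{a'}^*-\tau_a^*$ sum to $2\alpha$, and they are nonnegative by robustness under $\sigma^*$. Therefore
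$$\sum_ap_a(\tau_a^\varnothing-\tau_a^*)\le2\overline p\,\alpha+2\zeta.$$
The loss equals the approval rate plus $\mathbb P(Y=1)-2\sum_ap_a\tau_a$. It follows that $L^\varnothing\ge L^*-4\overline p\alpha-5\zeta$.

Under $\sigma^*$, the decision $D_i$ is independent of $Y_i$ given $(X_i,F_i)$. The rule $\frac1n\sum_i\mathbb E[D_i\mid X_i=x,F_i=f]$ thus has the same loss and gap as $\sigma^*$, so $L^*\ge L_\alpha(X,F)$. Since $5/\sqrt2<4$, the result follows. ∎

**Proof of Corollary 2.** The forecast $S$ determines $A$, and $I(X;Z\mid S)=0$. Theorems 1 and 2 give the lower bound.

For the upper bound, let $\tilde Z$ be produced by a disguise. Then
$$\mathbb E[S(Z)\mid\tilde Z]=\mathbb P(X=\cdot\mid\tilde Z)=S(\tilde Z).$$
Since $Z$ and $\tilde Z$ have the same law,
$$\mathbb E\|S(Z)-S(\tilde Z)\|^2=\mathbb E\|S(Z)\|^2-\mathbb E\|S(\tilde Z)\|^2=0.$$
So $d^W=d$ for every rule of $(X,S)$, and any such rule with $|g(d)|\le\alpha$ is feasible for (1). The limit follows by compactness of the set of rules. ∎

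**Sharpness of Corollary 1.** Let $A$ and $Y$ be independent fair bits, and let $X=A$. For $0<\alpha\le1/2$, put $q=2\alpha/(1+2\alpha)$. The human sees $A$ and a flag that is raised with probability $2q$ if $Y=1$ and never otherwise.

In group 1, approve the flagged cases. Any disguise flags a fraction $q$ of that group, so $\tau_1\in[q(1-2q)/(1-q),\,2q]$. This interval has length $2\alpha$. In group 0, approve at random with probability equal to its midpoint. Thus $V(\alpha)\le1/2-\alpha/(1+2\alpha)$, while Corollary 1 gives the lower bound $1/2-\alpha$.

**Exact parity in Example 1.** For any $\psi$, the function $\mathbb E[\psi(X)\mid A=a,H=h]$ is affine in $h$. The function $\mathbb E[we(X)\mid A=a,H=h]$ vanishes at $h=1,3$. For auditable $e$ it must therefore vanish at $h=2$, which means that $e(a,0)+e(a,1)=0$.

So for any $d$ feasible in (2), the sum $d((a,0),z)+d((a,1),z)$ does not depend on $z$ and equals $2\tau_a$. Negative cases in group $a$ are then approved with probability at least $\tau_a/2$. The loss in that group is at least $\frac13(1-\tau_a)+\frac23\cdot\frac{\tau_a}2=\frac13$. Rejecting everyone attains this value.

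### A.3. Proofs for Section 5

**Proof of Theorem 3.** If $\eta>1/140$, the gap is $g(b)=0$ and the other claims are trivial. Assume $\eta\le1/140$.

*Exact fairness.* Let $\mathcal H$ be generated by $(U^n,Y^n,Z^n,T^n)$. By Assumption 1, given $\mathcal H$, the $R_i$ are independent with laws $Q_{U_i,Y_i}$ under every behavior.

Let $\mathcal G_f$ add to $\mathcal H$ the fold assignments and the signals $R_i$ in the other fold. It determines $d^f$ and leaves the law of the signals in fold $f$ unchanged. For $i\in\mathcal I_f$, both sides of the first identity in (3) equal $s(A_i)Y_i(d_1^f(U_i,T_i)-b_1(U_i))$. Both sides of the second equal $s(A_i)Y_iA_i$.

Lemma 1 thus applies with $B=1/(\underline p\kappa)$ and $\gamma=70\eta$. Summing over the folds, the gap is $\gamma\,\mathbb Ew+(1-2\gamma)g(b)=0$.

*Concentration.* Let $q$ be the empirical law of $(U,T,Y)$. Define $q^f$ like $\hat q^f$, with $Y$ in place of $\hat Y$. Let $n_{ut}$ count the cases with $(U,T)=(u,t)$.

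Given $\mathcal H$, each entry of $\hat q^f-q$ has mean zero and variance at most $4n_{ut}/(n\kappa)^2$. By Cauchy–Schwarz,
$$\mathbb E\big[\|\hat q^f-q\|_1\mid\mathcal H\big]\le\frac4\kappa\sqrt{K/n}.$$
Changing one case's signal and fold changes this norm by at most $4/(n\kappa)$. McDiarmid's inequality gives $\|\hat q^f-q\|_1\le\underline p\eta$ with probability at least $1-n^{-2}$. The same holds for $q^f$. Replacing an array by one within this distance changes $g_v(d)$ by at most $\eta$ whenever $|d|\le1$, and changes $L_v(d)$ by at most $\eta$ for every rule.

For parts 1 and 2, let $d^\circ=b$. For part 3, let $d^\circ$ attain $L_0(X,t(Z))$. In either case, $\mathbb EL_q(d^\circ)=L(d^\circ)$. Let $e$ be the rule that approves exactly group 1. The quantities $g_q(d^\circ)$, $g_q(b)$ and $g_q(e)$ are averages of i.i.d. terms bounded by $1/\underline p$, with means $0$, $0$ and $1$. By Hoeffding's inequality, each is within $\eta$ of its mean with probability at least $1-2n^{-2}$.

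Let $\Omega$ be the event that all these bounds hold. Then $\mathbb P(\Omega^c)\le10n^{-2}$.

On $\Omega$, the rule $d^\circ$ is feasible in step 3, so
$$|g_q(d^f)|\le3\eta,\qquad L_q(d^f)\le L_q(d^\circ)+2\eta.$$
In fold $f$ we then have $|\bar\psi|=|g_{\hat q^f}(d^f-b)|\le5\eta$ and $|\bar\chi-1|=|g_{\hat q^f}(e)-1|\le2\eta$. Hence $\phi=1$, and Lemma 1 gives
$$|\pi_i-d^f(X_i,T_i)|\le140\eta.\tag{5}$$

*Loss.* Given $\mathcal G_f$, using the probabilities $d^f(X_i,T_i)$ on fold $f$ would contribute $\frac12L_{q^f}(d^f)$ to the loss. This is at most $\frac12(L_q(d^\circ)+3\eta)$ on $\Omega$, and at most $1$ always. Taking expectations, summing over folds and using (5) bounds the loss by $L(d^\circ)+O(\eta)$. This proves parts 2 and 3.

*Realized gap.* Given $\mathcal G_f$, the sum $\frac1n\sum_{i\in\mathcal I_f}w_id^f(X_i,T_i)$ has mean $\frac12g_{q^f}(d^f)$, which is at most $2\eta$ in absolute value on $\Omega$. Its standard deviation is at most $1/(\underline p\sqrt n)\le\eta$. By (5), passing to the probabilities $\pi_i$ adds at most $140\eta\,\mathbb E|w|$ in expectation on $\Omega$. The final independent draws add at most $\eta$. The event $\Omega^c$ contributes $O(n^{-2}/\underline p)=O(\eta)$. ∎

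**Imperfect secrecy.** Under the weaker assumption, the two identities in (3) fail by at most $3B\xi$ and $B\xi$, respectively. Each summand in (4) then differs from an antisymmetric term by at most $4B^2\xi$. The two folds contain at most $n^2$ ordered pairs in total. The absolute gap is thus at most $4B^2\xi n^2/(nN)=8B^2\xi$.

**Proof of Theorem 4.** Let $\Gamma=n\kappa^2$, $r=2\log\Gamma$ and $\rho=1/(4\sqrt{\Gamma\log\Gamma})$. Fix an $\alpha$-robust protocol and a behavior with loss $\ell$.

Let the human independently flip each group-0 outcome with probability $\rho$, obtaining $\tilde Y^n$, and then behave as if $\tilde Y^n$ were the truth. Put $\ell'=\frac1n\sum_i\mathbb P(D_i\ne\tilde Y_i)$ under this deviation. Since $\mathbb E[w\tilde Y]=\rho$ and $|w|\le4$, robustness gives $\alpha\ge\rho-4\ell'$.

Let $\Lambda$ be the likelihood ratio of $(A,R,\tilde Y)$ with respect to $(A,R,Y)$ for one case. Under the latter law, $\mathbb E\Lambda=1$ and $|\Lambda-1|\le2\rho\kappa/(1-\kappa)\le4\rho\kappa$. Hoeffding's lemma gives
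$$\mathbb E\Lambda^r\le\mathbb Ee^{r(\Lambda-1)}\le e^{8r^2\rho^2\kappa^2}.$$
The numbers $\ell$ and $\ell'$ are expectations of the same $[0,1]$-valued function under the two product laws. By Hölder's inequality,
$$\ell'\le\ell^{1-1/r}e^{8r\rho^2\Gamma}=e\,\ell^{1-1/r}.$$

If $\alpha\ge\rho/2$, we are done. Otherwise, $\ell^{1-1/r}\ge t$, where $t=\rho/(8e)$. Since $1/t\le32e\Gamma$ and $r-1\ge\log\Gamma\ge1$,
$$\ell\ge t\cdot t^{1/(r-1)}\ge\frac{t}{32e^2}.\qquad∎$$

### A.4. General Fairness Conditions

**Proposition 1.** *Theorem 1 holds for any vector $w=(w^1,\dots,w^k)$ of mean-zero functions of $(X,Y)$. Here $|\cdot|$ is the maximum norm, and a function is auditable if it has a bridge for every coordinate.*

**Proof.** Only the upper bound for $\alpha=0$ needs a new argument. Consider the span of all vectors $\mathbb E[we(X)\mathbf 1\{Z=z\}]$ with $e\in\mathcal B$ and $z\in\mathcal Z$. Choose pairs $(e^1,z_1),\dots,(e^r,z_r)$ that give a basis. After an invertible linear change of $w$, these are the first $r$ unit vectors. Then $\mathbb E[w^le(X)\mid Z]=0$ for all $l>r$ and $e\in\mathcal B$. If $r=0$, use $d$ directly, as before.

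Otherwise, form the row vector
$$v_i=\big(\delta_i,\ e^1(X_i)\mathbf 1\{\tilde Z_i=z_1\},\ \dots,\ e^r(X_i)\mathbf 1\{\tilde Z_i=z_r\}\big).$$
Let $\Psi_i^l$ be the row of corresponding bridges for $w^l$, and let $\Psi_i$ be the matrix with rows $\Psi_i^1,\dots,\Psi_i^r$. For a set $J$ of cases, put
$$\phi_J=\theta\Big(\Big|\frac1n\sum_{j\notin J}\Psi_j-(0\mid \mathrm{Id}_r)\Big|\Big/\epsilon\Big).$$
Define
$$\Delta_i=n^{-r}\sum_{j_1,\dots,j_r}\phi_{\{i,j_1,\dots,j_r\}}\det\big(v_i;\Psi^1_{j_1};\dots;\Psi^r_{j_r}\big),$$
where the sum is over distinct indices other than $i$.

Multiply by $w_i^l$ and condition on $\mathcal G$. By independence and multilinearity, the cutoff and each row are replaced by their conditional means. If $l>r$, the first row becomes zero. If $l\le r$, it becomes $\mathbb E[\Psi_i^l\mid\mathcal G]$, and exchanging $i$ with $j_l$ reverses the sign of the term. In both cases, $\sum_i\mathbb E[w_i^l\Delta_i\mid\mathcal G]=0$.

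Take $\epsilon=C_0\sqrt{\log n/n}$. Replacing each cutoff by $\phi_\varnothing$ changes $\Delta_i$ by $O(1/(n\epsilon))$, and allowing repeated indices changes it by $O(1/n)$. By multilinearity,
$$\Delta_i=\phi_\varnothing\det\Big(v_i;\frac1n\sum_j\Psi_j\Big)+O(\epsilon)=\phi_\varnothing\delta_i+O(\epsilon).$$
Define $\pi_i$ as in Lemma 1, with a deterministic $\gamma=O(\epsilon)$ bounding this error. The resulting protocol is $0$-robust. Under truthful reports, $\mathbb E\Psi_j=(0\mid\mathrm{Id}_r)$. For large $C_0$, Hoeffding's inequality gives $\phi_\varnothing=1$ with probability $1-O(n^{-2})$, so the loss is $L(d)+O(\epsilon)$. ∎

For demographic parity, $w$ is a function of $X$. Every $e$ then has the bridge $we$, and $V(0)=L_0(X,Z)$. Robustness is thus asymptotically free for this criterion.

The opposite holds for criteria that depend on outcomes, even nonlinear ones. Let $r_a$ be the approval rate in group $a$. Consider a criterion $\varphi_0(r_0,\tau_0)=\varphi_1(r_1,\tau_1)$, where each $\varphi_a$ is one-to-one in its second argument. This covers false positive parity, accuracy parity and predictive parity wherever they are defined.

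**Proposition 2.** *Suppose the human observes $A$ and a protocol satisfies such a criterion under every behavior. Then the rates $(r_a,\tau_a)_{a=0,1}$ produced by any behavior are also produced by a rule of $(X,S)$. For a transparent algorithm, this is a rule of $X$ alone.*

**Proof.** Use the four behaviors from the proof of Theorem 2 with $F=S$, so that $\zeta=0$. All four have the same approval rates $r_a$, and $\tau_a^J$ depends only on whether $a\in J$. Applying the criterion under $\sigma^{\{a'\}}$ and then under $\sigma^*$ gives
$$\varphi_a(r_a,\tau_a^\varnothing)=\varphi_{a'}(r_{a'},\tau_{a'}^*)=\varphi_a(r_a,\tau_a^*).$$
Hence $\tau_a^\varnothing=\tau_a^*$ for both groups. As in that proof, the rates under $\sigma^*$ are those of a rule of $(X,S)$. ∎
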